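\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lev}{lev}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Quasi-Polynomial Approximation Scheme for Scheduling Repairs in Planar Meshed Networks with Any Number of Crews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

After a disaster, crews working in parallel must repair an electricity network so as to minimize the total weighted time that its nodes spend without power. Tan et al.\ gave a $(2-\frac1m)$-approximation for $m$ identical crews on a radial network, and left open the treatment of meshed networks and normally open switches. We show that on every \emph{planar} network of size $n$, and for every fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate schedule can be computed deterministically in time $n^{O(\log^4 n)}$ times a polynomial in the input length. The numbers of crews and of sources are part of the input, and the crews may be of any fixed number of types. As in the original model, supply depends only on connectivity and travel times are neglected. The difficulty with many crews is that a single extra repair can double the harm. We overcome it with a planar separator that keeps several budgets exactly and respects the order in which lines return to service.

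\section*{Keywords}

Meshed distribution network, Multi-crew repair scheduling, Expanding search, Approximation scheme, Planar separator

\section{Introduction}

A severe storm can break hundreds of lines, and utilities respond by sending out many crews at once. A customer regains power only when a whole path to a source is back in service, but the lines on that path may be repaired concurrently and in any order. Tan, Qiu, Das, Kirschen, Arabshahi and Wang~\cite{tan} captured this with \emph{soft precedence constraints}. For radial networks they proved that minimizing the total weighted energization time is strongly $\mathcal{NP}$-hard, and gave a $(2-\frac1m)$-approximation for $m$ crews. They asked for guarantees on meshed networks, and for a treatment of the normally open switches through which a node can be fed from another source. Both questions add a decision that is absent from the radial problem, namely which paths to restore.

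Earlier guarantees address either the many crews or the choice of paths. On a star, the problem is $P\,||\sum w_jC_j$, which has a polynomial-time approximation scheme (PTAS)~\cite{sw}. On a star of paths, it includes the scheduling of orders, for which Correa et al.~\cite{csv} gave schemes in special cases. The radial model was extended to partially automated networks in~\cite{tan2}. With a \emph{single} crew on a meshed network, the problem is known as network construction or expanding search~\cite{ap,al}. Hermans et al.~\cite{hlm} gave an $8$-approximation for it. Griesbach et al.~\cite{ghks} improved this to $2e+\varepsilon$ and gave a PTAS for Euclidean instances. Richer models, with flows or crew routing, are studied in~\cite{nurre,chq} and are not considered here.

For planar network design there are general tools: spanners~\cite{bkm}, randomized decompositions~\cite{ca}, and Le's recent embedding into logarithmic treewidth~\cite{le}. They simplify a solution while increasing its total length by a factor $1+\varepsilon$. With many crews this is too much. If a hospital lies at the end of $m$ lines of unit repair time, then $m$ crews reconnect it at time $1$, whereas a route of $m+1$ lines takes time $2$. Moreover, a line with a long repair time is useless for an early deadline, however many crews are idle. A detour must therefore preserve the \emph{number} of long repairs of each duration, and may use only lines that can be ready in time.

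We meet both requirements and obtain a $(1+\varepsilon)$-approximation in quasi-polynomial time for planar networks, with any number of crews of a fixed number of types and any number of sources (Theorem~\ref{thm:main}). To our knowledge, no approximation scheme was known for planar networks when the number of crews is part of the input, even with one source and identical crews. We do not obtain polynomial time.

Several ingredients are borrowed. Recursion on a guessed separator that destroys little of an optimal solution is due to Adamaszek and Wiese~\cite{aw}. Har-Peled~\cite{hp} added sampling, and Pilipczuk et al.~\cite{plw} carried both to planar graphs using the Voronoi separators of~\cite{mp}. Separators made of $O(\sqrt s)$ paths of an $s$-component forest also appear in~\cite{le}. Giving up the parts of a solution with the largest excess, to pay for errors elsewhere, comes from orienteering~\cite{blum,ch}. We also use the combination of several costs into one length~\cite{marathe}, the rounding of Hochbaum and Shmoys~\cite{hs}, and the time windows of Sitters~\cite{sitters}. The new ingredient is the separator of Lemma~\ref{lem:sep}. Roughly, a path of the solution can either be exchanged, at no extra cost, for a path with a short description, or the attempted exchange meets a node that is energized earlier, which gives a saving. A parity argument shows that the exchanges cannot unbalance every separator.

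Section~\ref{sec:problem} defines the problem. Section~\ref{sec:levels} introduces a network design problem with levels and budgets, and Section~\ref{sec:sep} solves it approximately on planar graphs. Section~\ref{sec:sched} converts its solutions into repair schedules. Section~\ref{sec:concl} concludes.

\section{Problem formulation}
\label{sec:problem}

\subsection{Energization in meshed networks}

The network is an undirected graph $G$ with nodes $N$, lines $L$ and sources $S\subseteq N$. We write $n=|N|+|L|$ and assume that every node has a path to $S$ in $G$. Node $v$ has an integer weight $w_v\ge0$. Each line is intact or damaged, and an undamaged switch that can be closed counts as an intact line. There are $m$ crews, each of one of a fixed number of types. A crew of type $j$ needs a positive integer time $p_{lj}$ to repair the damaged line $l$. At most $|L|$ crews of a type are useful, so we may assume $m=O(n)$.

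A schedule assigns some of the damaged lines to crews. Each crew works on one line at a time, without interruption. Let $C_l$ be the completion time of line $l$, with $C_l=0$ if $l$ is intact and $C_l=\infty$ if it is never repaired. The energization time of $v$ and the harm are
\begin{equation}
E_v=\min_{P}\ \max_{l\in P}C_l,\qquad H=\sum_{v:\,w_v>0}w_vE_v,
\end{equation}
where $P$ ranges over the paths from $S$ to $v$, and $E_v=0$ for $v\in S$. We write $H^*$ for the minimum harm. With a radial network, one source and identical crews, this is the problem of~\cite{tan}.

\subsection{Complexity}

The problem is strongly $\mathcal{NP}$-hard on stars~\cite{tan}. On arbitrary graphs it has no PTAS unless $\mathcal P=\mathcal{NP}$, even for one crew~\cite{ghks}. From now on $G$ is planar. The sources may lie anywhere; we do not merge them, since that could destroy planarity.

\section{A formulation with levels and budgets}
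\label{sec:levels}

\subsection{Instances}

Fix integers $k,d\ge1$, on which hidden constants may depend. Consider a loopless planar multigraph with $O(n)$ vertices and edges. Each edge $e$ has a \emph{level} $\lambda(e)\in\{1,\dots,k\}$ and a \emph{cost} $c(e)\in\mathbb Z_{\ge0}^d$. Levels will stand for deadlines, much like the priorities in~\cite{cns}, and the coordinates of the cost will count repairs of different kinds. Vectors are compared coordinatewise.

Extend the underlying simple graph to a plane triangulation $\Gamma$ with at least four vertices, so that each edge is a copy of an edge of $\Gamma$. Add a \emph{dummy} copy of every edge of $\Gamma$, with level $k+1$ and cost $0$. Fix a nondecreasing penalty $g:\{0,\dots,k+1\}\to[0,1]$.

An \emph{instance} $\Pi=(c,b,\pi,D,\delta,U)$ consists of the costs $c$ and the following:
\begin{itemize}[nosep]
\item a budget $b\in\mathbb Z^d_{\ge0}$, with entries bounded by a fixed polynomial in $n$;
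\item a \emph{promise} $\pi(v)\in[0,k+1]$ for each vertex $v$;
\item a set $D$ of vertices, with bounds $\delta:D\to(0,k+1]$;
\item a set $U$ of vertices, with positive weights $w_v$.
\end{itemize}
For an edge set $F$ let
\begin{equation}
\kappa_F(v)=\min_{y,P}\ \max\Big\{\pi(y),\ \max_{e\in P}\lambda(e)\Big\},
\label{eq:kappa}
\end{equation}
where $P$ ranges over the paths in $F$, possibly without edges, from any vertex $y$ to $v$. We call $F$ \emph{feasible} if $c(F)\le b$ and $\kappa_F(y)<\delta(y)$ for all $y\in D$. Its value is
\[
\val(F)=\sum_{v\in U}w_v\,g(\lfloor\kappa_F(v)\rfloor),
\]
and $\opt(\Pi)$ is the least value of a feasible set.

Thus $\kappa_F$ is an energization time measured in levels, and $k+1$ means ``not energized''. Initially $\pi$ is $0$ at the sources and $k+1$ elsewhere, and $D$ is empty. In the recursion, $D$ lists the vertices at which one subproblem must honor a promise made to another. Fractional parts prevent circular promises.

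Dijkstra's algorithm, with maxima in place of sums, lists the vertices with $\kappa_F<k+1$ in nondecreasing order of $\kappa_F$ and arranges them in a \emph{supply forest}. Each such vertex $v$ is either a root, with $\kappa_F(v)=\pi(v)$, or has an earlier parent $u$ and a parent edge $e\in F$ with $\kappa_F(v)=\max\{\kappa_F(u),\lambda(e)\}$.

\subsection{Canonical paths}

Give the edges distinct powers of two as \emph{tie weights}. For vertices $u,v$, a level $i\le k+1$ and an integer vector $0\le a\le d\,b$, consider the $u$--$v$ paths with all levels at most $i$ and cost at most $a$. If there is one, let $Q(u,v,i,a)$ be the unique one of least total tie weight. Let $\cQ$ consist of these \emph{canonical paths} and all single edges. The family $\cQ$ has polynomial size. It can be computed by shortest paths in the graph of pairs (vertex, cost so far), since a lightest walk is a path.

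\begin{proposition}
\label{prop:base}
Let $q\ge1$. A feasible instance with $|U|\le6$ and $|D|\le q$ has an optimal solution that is a union of $O(q)$ members of $\cQ$.
\end{proposition}
\begin{proof}
In the supply forest of an optimal solution, mark the vertices of $D\cup U$, their roots and their lowest common ancestors. This gives $O(q)$ marks. Replace the path from each non-root mark to its nearest marked proper ancestor by a canonical path with the same ends, no greater cost and no greater maximum level. Delete all other edges. The value of $\kappa$ does not increase at any mark.
\end{proof}

\subsection{Splitting an instance}

For a set $A$ of faces of $\Gamma$, let $\partial A$ be the set of edges with exactly one incident face in $A$. Sums of edge sets are taken modulo $2$, after projection to $\Gamma$. An edge set with all degrees even equals $\partial A$ for exactly two complementary sets $A$, its \emph{sides}. For each vertex or edge $x$, fix an incident face $\phi(x)$.

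A \emph{split of size $z$} of $\Pi$ consists of the following choices.
\begin{enumerate}[label=(\roman*)]
\item At most $z$ members of $\cQ$, called \emph{strings}, and a face set $A$ such that the strings sum to $\partial A$. The sets $U_1=\{v\in U:\phi(v)\in A\}$ and $U_2=U\setminus U_1$ must each have size at most $\frac78|U|$. Let $K$ be the union of the strings, and let $c'$ be $0$ on $K$ and equal to $c$ elsewhere.
\item A vertex set $Y\supseteq D$ with $|Y|\le|D|+z$, a partition of $Y$ into $D_1$ and $D_2$, and a function $\chi:Y\to(0,k+1)$ with $\chi\le\delta$ on $D$. Let $\pi'=\min\{\pi,\chi\}$ on $Y$ and $\pi'=\pi$ elsewhere.
\item Nonnegative integer budgets with $b_1+b_2+c(K)\le b$.
\end{enumerate}
The \emph{children} are $\Pi_j=(c',b_j,\pi',D_j,\chi|_{D_j},U_j)$ for $j=1,2$. Both may use the whole graph. Thus the strings are paid for once and are free to both children.

\begin{proposition}
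\label{prop:sound}
If $F_j$ is feasible for $\Pi_j$ for $j=1,2$, then $F=F_1\cup F_2$ is feasible for $\Pi$, and its value is at most the sum of their values.
\end{proposition}
\begin{proof}
We have $c(F)\le c'(F_1)+c'(F_2)+c(K)\le b$. Let $\kappa_F$ refer to $\Pi$. We show that $\kappa_F(y)<\chi(y)$ for $y\in Y$, in increasing order of $\chi(y)$. If $y\in D_j$, then $F_j$ contains a path from some $y'$ to $y$ whose levels, as well as $\pi'(y')$, are less than $\chi(y)$. Either $\pi'(y')=\pi(y')$, or $\pi'(y')=\chi(y')<\chi(y)$ and the induction hypothesis applies. In both cases $\kappa_F(y')\le\pi'(y')$, so $\kappa_F(y)<\chi(y)$.

Hence $F$ is feasible and $\kappa_F\le\pi'$ everywhere. By eqn.~\eqref{eq:kappa}, $\kappa_F$ is then at most the corresponding function of $F_j$ in $\Pi_j$.
\end{proof}

\section{A separator that keeps every budget}
\label{sec:sep}

\begin{lemma}
\label{lem:sep}
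There is a constant $C$ with the following property. Let $q\ge1$ and $z=\lceil C\sqrt{q\log n}\rceil$. Every feasible instance $\Pi$ with $|U|\ge7$ and $|D|\le q$ has a split of size $z$ whose children are feasible and satisfy
\[
\opt(\Pi_1)+\opt(\Pi_2)\le\opt(\Pi)+\frac zq\,w(U).
\]
\end{lemma}

The proof occupies Sections~\ref{sec:pieces}--\ref{sec:divide}. It need not be constructive, because the algorithm tries all splits.

Let $T$ be the supply forest of an optimal solution. Write $\kappa=\kappa_T$, and call $\lev(v)=\lfloor\kappa(v)\rfloor$ the \emph{level} of a vertex $v$ of $T$. The parent of $v$ and its parent edge have level at most $\lev(v)$. Let $W=w(U)$, and give weight $0$ to vertices outside $U$. Put
\[
t=\big\lceil C_0\sqrt{q\log n}\,\big\rceil,\qquad M=(2k+9)\,t .
\]
The constant $C_0$ is fixed in Proposition~\ref{prop:hier}, from a bound that does not involve $t$.

We say that a vertex $v$ of $T$ \emph{blocks} the pair $(Q,i)$ if $v$ is an interior vertex of the path $Q$ and $\lev(v)<i$. A string of level $i$ comes too late to supply such a vertex.

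\subsection{Cutting the solution into pieces}
\label{sec:pieces}

Repeatedly mark a lowest vertex whose remaining subtree weighs more than $W/q$, and set that subtree aside. This makes fewer than $q$ marks. Next mark $D$, the roots of all trees that contain marks, and all lowest common ancestors of marks. The \emph{spine} of a non-root mark is the path to its nearest marked proper ancestor. Finally, mark both ends of every spine edge whose ends have different levels; there are at most $k$ such edges per spine. The resulting set $X$ of marks has size $O(q)$ and is closed under lowest common ancestors. Every spine with respect to $X$ is a single edge or has all its vertices on one level.

A \emph{piece} is a component of $T-X$, together with the edges of $T$ incident to it. Marks do not count as its vertices. Each piece weighs at most $W/q$. A piece is \emph{loose} if it is a whole tree of $T$. Any other piece has a \emph{top}, the marked parent of its highest vertex. It has at most one \emph{bottom}, a mark whose parent lies in the piece, because two such marks would have an unmarked lowest common ancestor.

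Consider a piece with a bottom. Let $u_0<u_1<\dots<u_r$ be its spine, ordered from bottom to top, and let $i$ be the level of these vertices. For spine vertices $x<y$, define $Q(x,y)$ to be the spine edge between them if they are consecutive. Otherwise let $Q(x,y)=Q(x,y,i,a)$, where $a$ is the cost of the spine between $x$ and $y$.

Let $j\in\{1,\dots,r-1\}$ be largest such that no pair $(Q(x,y),i)$ with $u_1\le x<y\le u_j$ is blocked. We call $u_1\dots u_j$ the \emph{clean segment} of the piece. The \emph{bypass} of the piece is a walk from the bottom to a vertex called the \emph{anchor}:
\begin{itemize}[nosep]
\item If $j=r-1$, the bypass is the spine and the anchor is the top.
\item Otherwise some $(Q(x,u_{j+1}),i)$ with $u_1\le x\le u_j$ is blocked. The anchor is a blocking vertex. The bypass follows the spine from $u_0$ to $x$, and then $Q(x,u_{j+1})$ as far as the anchor.
\end{itemize}
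The bypass has levels at most $i$ and costs no more than $u_0\dots u_{j+1}$. The anchor is the top or has level less than $i$, so it is not a vertex of the piece.

The \emph{surplus edges} of the piece are its edges outside $u_0\dots u_{j+1}$. A piece without a bottom has no anchor and an empty bypass, and all its edges are surplus edges. The \emph{surplus} of a piece is the cost of its surplus edges. The definitions give two properties.
\begin{enumerate}[label=(P\arabic*),nosep]
\item Replacing a piece by its bypass saves at least its surplus.
\item From any vertex $v$ of a piece, one can go up $T$ along surplus edges of level at most $\lev(v)$ to the clean segment, to the top or, in a loose piece, to the root.
\end{enumerate}

\subsection{Raising a reserve}

Let $J=dM$ and $R=4d(d+1)J$. For each coordinate $\alpha$, list the $R$ pieces with the largest surplus in that coordinate, or all pieces if there are fewer. Let $\xi$ be the coordinatewise maximum of the surpluses of the unlisted pieces, with $\xi=0$ if there are none. Then $\xi\le b$.

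\begin{proposition}
\label{prop:donors}
There is a set of listed pieces, called \emph{donors}, whose total surplus is at least $J\xi$ and none of which contains the anchor of a donor.
\end{proposition}
\begin{proof}
Two listed pieces \emph{conflict} if one contains the anchor of the other. At most $dR$ pieces are listed, so fewer than $R/2$ pieces contain the anchors of more than $2d$ listed pieces. Rule these out. Each remaining piece conflicts with at most $2d+1$ others.

If $\xi_\alpha>0$, list $\alpha$ has $R$ members, each with surplus at least $\xi_\alpha$ in coordinate $\alpha$. From each such list choose $J$ new pieces greedily, avoiding conflicts. Before any choice, fewer than $dJ$ pieces have been chosen. They exclude fewer than $dJ(2d+2)=R/2$ further pieces, so a choice is always available.
\end{proof}

A piece is \emph{exceptional} if it is listed or contains the anchor of a donor, and \emph{ordinary} otherwise. There are $O(t)$ exceptional pieces. Every ordinary piece has surplus at most $\xi$.

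\subsection{A spanning forest with few components}

With many sources there may be many loose pieces, so we sample them. Call $(Q,i)\in\cQ\times\{1,\dots,k+1\}$ \emph{heavy} if the ordinary loose pieces containing a vertex that blocks it weigh more than $W/q$ in total. If heavy pairs exist, draw $\lceil q\ln(2(k+1)|\cQ|)\rceil$ ordinary loose pieces independently, with probabilities proportional to weight. Each draw blocks a given heavy pair with probability more than $1/q$. By the union bound, some sample of $O(q\log n)$ pieces blocks every heavy pair. Fix such a sample. An ordinary piece is \emph{active} if it has a top or is sampled.

The \emph{seeds} are the marks, the roots of the sampled pieces, and the clean segments of the active pieces. If there are none, take any one vertex as a seed. The seeds are $s=O(q\log n)$ vertex-disjoint paths, and this bound does not depend on $t$.

Call an edge \emph{usable} if $c_\alpha(e)=0$ whenever $\xi_\alpha=0$, and give it the length
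\[
\ell(e)=\sum_{\alpha:\,\xi_\alpha>0}c_\alpha(e)/\xi_\alpha .
\]
Compare paths first by $\ell$ and then by tie weight. We grow a forest $\Phi$ from the seeds in $k+1$ stages. Stage $i\le k$ treats the level-$i$ vertices of active pieces that are not yet in $\Phi$. Stage $k+1$ treats all remaining vertices of $\Gamma$. For each vertex treated in stage $i$, add the least path of usable edges of level at most $i$ from it to the vertex set that $\Phi$ had when the stage began.

These paths exist and have length at most $d$, by (P2) for $i\le k$ and by the dummy edges for $i=k+1$. Least paths are unique, so two paths of one stage coincide after they meet. Hence $\Phi$ is a spanning forest with one seed per component. We identify it with its projection to $\Gamma$. A subpath of a path added in stage $i$ is a \emph{spoke of stage $i$}.

\begin{proposition}
\label{prop:spokes}
A spoke $Q$ of stage $i$ belongs to $\cQ$ and costs at most $d\xi$. No mark and no vertex of an active piece blocks $(Q,i)$. In particular, $(Q,i)$ is not heavy.
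\end{proposition}
\begin{proof}
Since $Q$ is usable and $\ell(Q)\le d$, we have $c(Q)\le d\xi\le d\,b$. The spoke is the least usable path of level at most $i$ between its ends $u$ and $v$. Any other $u$--$v$ path of level at most $i$ and cost at most $c(Q)$ is usable and no longer, so it has larger tie weight. Thus $Q=Q(u,v,i,c(Q))$.

The interior vertices of $Q$ were outside $\Phi$ when stage $i$ began. All marks were in $\Phi$ by then, and so were all vertices of level less than $i$ in active pieces (those of level $0$ are roots, hence seeds). Finally, every heavy pair is blocked by a sampled piece, and sampled pieces are active.
\end{proof}

\begin{proposition}
\label{prop:hier}
For a suitable $C_0$, the faces of $\Gamma$ can be divided recursively in two, down to single faces, so that for every set $B$ that arises, at most $t$ edges of $\partial B$ lie outside $\Phi$.
\end{proposition}
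\begin{proof}
Delete from the dual of $\Gamma$ the edges dual to $\Phi$. The remaining planar graph has maximum degree $3$ and is connected, because $\Phi$ has no cycle. By Euler's formula it has $s-1$ more edges than a spanning tree. Repeatedly deleting leaves and suppressing vertices of degree $2$ therefore leaves fewer than $2s$ vertices. A planar graph on $O(s)$ vertices has treewidth $O(\sqrt s)$, a standard consequence of~\cite{lt}. Undoing the deletions and suppressions preserves this bound.

Take a rooted tree decomposition of width $O(\sqrt s)$, with at most two children per node, in which each face is assigned its own leaf whose bag contains it. For a node $x$, let $B_x$ be the set of faces assigned to leaves in the subtree of $x$. Suppose that a remaining dual edge joins $f\in B_x$ to $f'\notin B_x$. The nodes whose bags contain $f$ or $f'$ form a connected set that meets both the subtree of $x$ and its complement. So the bag of $x$ contains $f$ or $f'$. As degrees are at most $3$, there are $O(\sqrt s)=O(\sqrt{q\log n})$ such edges.
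\end{proof}

\subsection{Finding a balanced separator}

Let $B$ be one of the sets of Proposition~\ref{prop:hier}. The forest $\partial B\cap\Phi$ has at most $2t$ vertices of odd degree, so it is an edge-disjoint union of at most $t$ paths. Each of them consists of at most $2(k+1)$ spokes and at most one subpath of a clean segment.

A \emph{cutting} $\cI$ of $B$ is a partition of the seed edges in $\partial B$ into at most $6t$ subpaths $[x,y]$ of clean segments, called \emph{intervals}. The coarsest cutting has at most $t$ intervals. The \emph{strings of $(B,\cI)$} are the spokes just described, the dummy copies of the edges of $\partial B\setminus\Phi$, and the paths $Q(x,y)$ for $[x,y]\in\cI$. There are at most $M$ of them, and all belong to $\cQ$. Their sum is
\[
Z(B,\cI)=(\text{the non-seed edges of }\partial B)+\sum_{[x,y]\in\cI}Q(x,y),
\]
which has even degrees.

The path $Q(x,y)$ may run far from the interval it replaces, so the sides of $Z(B,\cI)$ need not resemble those of $\partial B$. We show that one of these sums is nevertheless balanced. The argument is in the spirit of tangles~\cite{rs}.

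The \emph{share} of a face set $A$ is the fraction of the vertices $v\in U$ with $\phi(v)\in A$. For an edge set $Z$ with even degrees, let $\mu(Z)$ be the smaller of the shares of its two sides.

\begin{proposition}
\label{prop:balance}
For some set $B$ of Proposition~\ref{prop:hier} and some cutting $\cI$ of $B$, we have $\mu(Z(B,\cI))\ge\frac18$.
\end{proposition}
\begin{proof}
Fix a face $f_0$. If $\mu(Z)<\frac12$, let $\sigma(Z)\in\mathbb Z_2$ be $1$ exactly when the side of smaller share contains $f_0$. We use two facts. First, $\mu(Z+Z')\le\mu(Z)+\mu(Z')$. Second, for sets with $\mu(Z_i)<\frac12$,
\begin{equation}
\sum_i Z_i=\emptyset\ \text{ and }\ \sum_i\mu(Z_i)<1\quad\Longrightarrow\quad\sum_i\sigma(Z_i)=0 .
\label{eq:add}
\end{equation}
Indeed, the symmetric difference of the smaller sides has empty boundary and share less than $1$, so it is empty.

Suppose that $\mu(Z(B,\cI))<\frac18$ for all $B$ and $\cI$. Let $x<y<u$ be vertices of a clean segment with $[x,u]\subseteq\partial B$ for some $B$, and put
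\[
\Delta(x,y,u)=Q(x,y)+Q(y,u)+Q(x,u).
\]
Refine the coarsest cutting of $B$ at $x$ and $u$ to get $\cI$, and then at $y$ to get $\cI'$. Then $\Delta(x,y,u)=Z(B,\cI)+Z(B,\cI')$, so $\mu(\Delta(x,y,u))<\frac14$. Define $\beta(x,y,u)=\sigma(\Delta(x,y,u))$. If $x<y<u<v$ and $[x,v]\subseteq\partial B$, the four sets $\Delta$ on these vertices sum to $\emptyset$. By eqn.~\eqref{eq:add},
\begin{equation}
\beta(x,y,u)+\beta(x,y,v)+\beta(x,u,v)+\beta(y,u,v)=0 .
\label{eq:four}
\end{equation}

Write $y^+$ for the successor of $y$ on its segment, and let $\omega(x,u)=\sum_{x<y<u}\beta(x,y,y^+)$. This quantity does not depend on $B$. We claim that
\begin{equation}
\omega(x,y)+\omega(y,u)+\omega(x,u)=\beta(x,y,u).
\label{eq:omega}
\end{equation}
For $u=y^+$ this follows from the definition. Replacing $u$ by $u^+$ changes the left side by $\beta(y,u,u^+)+\beta(x,u,u^+)$. By eqn.~\eqref{eq:four}, the right side changes by the same amount. This proves the claim.

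Now define
\[
\psi(B)=\sigma(Z(B,\cI))+\sum_{[x,y]\in\cI}\omega(x,y)\ \in\mathbb Z_2 .
\]
Cutting an interval $[x,u]$ at $y$ changes the first term by $\beta(x,y,u)$, by eqn.~\eqref{eq:add}. It changes the sum by the same amount, by eqn.~\eqref{eq:omega}. Every cutting arises from the coarsest one by such steps, so $\psi(B)$ does not depend on $\cI$.

Suppose that $B$ is divided into $B'$ and $B''$, so that $\partial B+\partial B'+\partial B''=\emptyset$. Cut all three boundaries at all ends of their coarsest intervals. There are at most $6t$ such ends, so this gives three cuttings, and every interval occurs in an even number of them. Hence the terms $\omega$ cancel and the three sets $Z$ sum to $\emptyset$. By eqn.~\eqref{eq:add}, $\psi(B)=\psi(B')+\psi(B'')$.

For a single face $f$, use the cutting into single edges. Then $Z=\partial\{f\}$ and all terms $\omega$ vanish. The share of $\{f\}$ is at most $\frac37$, so $\psi(\{f\})=1$ exactly when $f=f_0$. By additivity, $\psi$ equals $1$ on the set of all faces. But that set has empty boundary, so $\psi$ equals $\sigma(\emptyset)=0$ on it, a contradiction.
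\end{proof}

\subsection{Dividing the solution}
\label{sec:divide}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Take $(B,\cI)$ from Proposition~\ref{prop:balance}. Its strings, with a side $A$ of their sum, give part (i) of a split. We \emph{sacrifice} three disjoint classes of pieces:
\begin{itemize}[nosep]
\item the exceptional pieces;
\item the \emph{rerouted} pieces, whose clean segments contain an interval of $\cI$;
\item the ordinary loose pieces containing a vertex that blocks $(Q,i)$, for some string $Q$ that is a spoke of stage $i$.
\end{itemize}
The first two classes have $O(t)$ members. The third weighs at most $MW/q$, by Proposition~\ref{prop:spokes}. So the sacrificed weight is $O(t)W/q$. The vertices of $T$ outside sacrificed pieces, including all marks, are \emph{survivors}. The edges of $T$ outside sacrificed pieces are \emph{kept}.

\emph{Edge sets and budgets.} Put a kept edge $e$ in $F_1$ if $\phi(e)\in A$, and in $F_2$ otherwise. Put the union $K$ of the strings in both sets. In addition, put in $F_1$ the bypasses of the donors, all edges of the other exceptional pieces, and the spine edges of rerouted pieces that lie outside the intervals of $\cI$.

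Let $b_j=c'(F_j)$. Each string $Q(x,y)$ costs no more than the interval it replaces, and the intervals are edge-disjoint. The spokes cost at most $Md\xi$ in total, and dummy edges are free. By (P1) and Proposition~\ref{prop:donors},
\[
b_1+b_2+c(K)\le c(T)-J\xi+Md\xi=c(T)\le b .
\]
This gives part (iii).

\emph{Supply across the separator.} Let $Y_0$ consist of $D$, the ends of the strings, the tops and bottoms of the sacrificed pieces, and the anchors of the donors. Then $|Y_0|\le|D|+O(t)$. Take two copies of the vertex set, place $F_1$ on the first and $F_2$ on the second, and identify the two copies of each vertex of $Y_0$. Give both copies of each vertex $v$ the promise $\pi(v)$, and evaluate eqn.~\eqref{eq:kappa} in this \emph{glued graph}. The \emph{home copy} of $v$ is the first if $\phi(v)\in A$ and the second otherwise. Let $\hat\kappa(v)$ be the value at the home copy.

We first observe the following.
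\begin{quote}
$(*)$ If $e$ is a kept edge at a survivor $v$, then the home copy of $v$ is joined to the copy of $v$ on $e$ by a walk, possibly trivial, of levels at most $\lev(v)$.
\end{quote}
This is clear if $v\in Y_0$. If $v$ lies on no string, it meets no edge of $\partial A$. All faces at $v$ are then on one side, so $e$ is attached to the home copy. Otherwise $v$ is an interior vertex of a string $Q$, which is a spoke of stage $i$ or replaces an interval of a spine of level $i$. The survivor $v$ does not block $(Q,i)$. For a spoke, this follows from Proposition~\ref{prop:spokes} and the third class of sacrificed pieces. For an interval, it follows from the definition of a clean segment. Hence the levels on $Q$ are at most $i\le\lev(v)$. As $Q$ is present in both copies and ends in $Y_0$, it joins the two copies of $v$.

Next we show that
\begin{equation}
\hat\kappa(v)\le\kappa(v)\quad\text{if $v$ is a survivor or the anchor of a donor.}
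\label{eq:hat}
\end{equation}
We use induction along the order of the supply forest $T$. For a root, $\hat\kappa(v)\le\pi(v)=\kappa(v)$. There are three other cases.
\begin{itemize}
\item The vertex $v$ is a survivor and its parent edge is kept. Then its parent is an earlier survivor. By $(*)$, their home copies are joined by a walk of levels at most $\lev(v)$.
\item The vertex $v$ is a survivor and its parent edge is not kept. Then $v$ is the bottom of a sacrificed piece. The set $F_1$ contains a walk of levels at most $\lev(v)$ from $v$ to the anchor if the piece is a donor, and to the top otherwise. Both ends of this walk lie in $Y_0$. The far end precedes $v$, because it is an ancestor of $v$ or has a lower level.
\item The vertex $v$ is a donor's anchor and not a survivor. Then $v\in Y_0$, and $v$ lies in an exceptional piece that is not a donor. Its path in $T$ to the top of that piece, or to the root if the piece is loose, lies in $F_1$.
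\end{itemize}
In each case the induction hypothesis, or the promise at the root, gives eqn.~\eqref{eq:hat}.

\emph{New promises.} Let $Y=\{y\in Y_0:\hat\kappa(y)<k+1\}$. The vertices of $D$ are marks, so eqn.~\eqref{eq:hat} gives $\hat\kappa<\delta$ on $D$, and $D\subseteq Y$. List $Y$ as $y_1,y_2,\dots$ in the order of a supply forest of the glued graph, and put $\chi(y_i)=\hat\kappa(y_i)+i\zeta$. Choose $\zeta>0$ so small that $\lfloor\chi\rfloor=\lfloor\hat\kappa\rfloor$ on $Y$ and $\chi\le\delta$ on $D$.

From $y\in Y$, go up this forest to the nearest proper ancestor in $Y$, or to the root if there is none. The path has no interior vertex in $Y_0$, so it lies in one copy, say copy $j$. Put $y$ in $D_j$. The levels on the path and the value of $\pi'$ at its upper end are all less than $\chi(y)$. This completes part (ii) and shows that each $F_j$ is feasible for $\Pi_j$.

\emph{Value.} Let $v\in U_j$ be a survivor. Go up from its home copy to the first vertex in $Y$, possibly $v$ itself, or to the root if there is none. This path lies in copy $j$. Since $\lfloor\chi\rfloor=\lfloor\hat\kappa\rfloor$, we get $\lfloor\kappa_{F_j}(v)\rfloor\le\lfloor\hat\kappa(v)\rfloor\le\lev(v)$ in $\Pi_j$. Vertices outside $T$ already pay the largest penalty. So only sacrificed vertices pay more than before, and the total increase is $O(t)W/q$. Taking $C$ large enough proves the lemma.
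\end{proof}

\subsection{Recursive algorithm}

Fix $\eta\in(0,1]$ and let $\rho=\lceil\log_{8/7}|V(\Gamma)|\rceil$. Choose $q=\Theta(\log^3n)$ so large that the number $z$ of Lemma~\ref{lem:sep} satisfies $\rho z\le\eta q$. Feasibility and value in the children of a split depend only on how the values of $\chi$ compare with each other, with the values of $\pi$, and with the integers. It therefore suffices to try one function $\chi$ for each pattern of comparisons with these numbers and the values of $\delta$.

\begin{algorithm}[ht]
\caption{Algorithm for instances with levels and budgets}
\label{alg:rec}
\textit{If $|U|\le6$, try all the unions in Proposition~\ref{prop:base}. Otherwise try every split of size $z$, solve both children recursively, and take the union of the two answers whenever both exist. Return the best feasible set found, or report failure if there is none.}
\end{algorithm}

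\begin{theorem}
\label{thm:levels}
Fix $k$, $d$ and $\eta\in(0,1]$. Consider a planar instance $\Pi$ with polynomially bounded budget, integer promises and $D=\emptyset$. Algorithm~\ref{alg:rec} returns a set $F$ with $c(F)\le b$ and $\val(F)\le\opt(\Pi)+\eta\,w(U)$, in time $n^{O(\log^4n)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
The empty set is feasible. The recursion has depth at most $\rho$, so every instance in it has $|D|\le\rho z\le q$. We claim that on a feasible instance with $|U|\le(8/7)^h$, the algorithm returns a feasible set whose value is within $hz\,w(U)/q$ of the optimum. For $|U|\le6$ this is Proposition~\ref{prop:base}. Otherwise apply the claim for $h-1$ to the children given by Lemma~\ref{lem:sep}, and use Proposition~\ref{prop:sound} and $w(U_1)+w(U_2)=w(U)$. At $h=\rho$ the error is at most $\eta\,w(U)$.

Each call makes $n^{O(q)}$ choices, so the total number of steps is $n^{O(q\rho)}=n^{O(\log^4n)}$.
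\end{proof}

\section{An algorithm for converting budgeted solutions to a multi-crew schedule}
\label{sec:sched}

Fix a rational $\varepsilon\in(0,\frac12]$ and let $k=\lceil2/\varepsilon^2\rceil$. Hidden constants now depend on $\varepsilon$ and on the number of crew types.

\subsection{A single time window}

Consider deadlines $\tau_i=(1+\varepsilon)^{i-1}\tau_1$ for $i=1,\dots,k$, and put $\gamma=\varepsilon\tau_1/k$. We build a planar multigraph on $N$, with $\pi=0$ on $S$ and $\pi=k+1$ elsewhere. An intact line has one copy, of level $1$ and cost $0$. A damaged line $l$ has one copy for each level $i\le k$ and each type $j$ with $p_{lj}\le\tau_k$.
\begin{itemize}[nosep]
\item If $p_{lj}>\gamma$, the copy is \emph{long}. Its \emph{size} is $p_{lj}$ rounded up to a multiple of $\varepsilon\gamma$. It costs one unit in the coordinate $(i,j,\text{size})$.
\item Otherwise the copy is \emph{short}. Its size is $p_{lj}$ rounded up to a multiple of $\gamma/n$. It costs its size, in units of $\gamma/n$, in the coordinate $(i,j,0)$.
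\end{itemize}

A \emph{pattern} for a crew specifies, for each level, a number of slots of each long size and an allowance for short copies that is a multiple of $\gamma$. For every $i$, the slots and allowances of level at most $i$ must have total size at most $(1+3\varepsilon)\tau_i$. A pattern defines a cost vector in the coordinates of the crew's type. A budget is \emph{admissible} if it is a sum of one pattern per crew.

The number $d$ of coordinates and the number of patterns are constants. By choosing how many crews of each type follow each pattern, we can list all admissible budgets in polynomial time. Their entries are $O(n^2)$.

\begin{proposition}
\label{prop:window}
\begin{enumerate}[label=(\alph*),nosep]
\item For every schedule there are an admissible $b$ and a set $F$ with $c(F)\le b$ such that $E_v\le\tau_i$ implies $\kappa_F(v)\le i$.
\item Given an admissible $b$ and a set $F$ with $c(F)\le b$, one can compute in polynomial time a schedule that ends by $(1+4\varepsilon)\tau_k$ and in which $\kappa_F(v)\le i\le k$ implies $E_v\le(1+4\varepsilon)\tau_i$.
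\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take all intact lines. For each line repaired by time $\tau_k$, take the copy for its crew's type and the first $i$ with $C_l\le\tau_i$. Consider the work of one crew up to level $i$. Rounding the long copies adds at most $\varepsilon\tau_i$, and rounding the short ones adds at most $\gamma$. Rounding the short work of each level up to a multiple of $\gamma$ adds at most $k\gamma=\varepsilon\tau_1$. So the work of each crew fits a pattern.

(b) Put the long copies in the slots. For each level and type, give short copies to a crew until its allowance is reached or exceeded, and then move to the next crew. All copies are assigned, and each allowance is exceeded by at most $\gamma$. Let each crew work in order of level. It finishes level $i$ by $(1+3\varepsilon)\tau_i+k\gamma\le(1+4\varepsilon)\tau_i$. If a line is scheduled more than once, keep the repair that ends first.
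\end{proof}

\subsection{Conversion algorithm and an approximation bound}

Nodes joined to $S$ by intact lines cause no harm, so set their weights to $0$. Every node of positive weight then has $E_v\ge1$ in every schedule.

Let $a_h=(1+\varepsilon)^h$ for $h\in\mathbb Z$. For an offset $o\in\{0,\dots,k-1\}$, put $f_j=jk-o$. \emph{Window $j$} consists of the indices $f_j\le h<f_{j+1}$ and has the deadlines $\tau_i=a_{f_j+i-1}$. Its start time and its shifted deadlines are
\[
s_j=2(1+4\varepsilon)\,a_{f_j-1},\qquad \theta_h=s_j+(1+4\varepsilon)\,a_h\quad(f_j\le h<f_{j+1}).
\]
Since $(1+\varepsilon)^k\ge2$, we have $\theta_{f_{j+1}-1}=s_j+s_{j+1}/2\le s_{j+1}$. So the windows do not overlap, and $\theta_h$ is increasing. The ratio
\[
\Lambda=\frac{\theta_{f_{j+1}}}{\theta_{f_j}-\theta_{f_j-1}}
\]
depends only on $\varepsilon$. Put $\eta=\varepsilon/\Lambda$. In window $j$ we use the penalty with $g(0)=0$ and
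\[
g(i)=\frac{\theta_{f_j+i-1}-\theta_{f_j}}{\theta_{f_{j+1}}},\qquad 1\le i\le k+1 .
\]

\begin{algorithm}[ht]
\caption{Algorithm for multi-crew repair scheduling in planar networks}
\label{alg:main}
\textit{For each offset, treat the windows $j=0,1,\dots$ in turn. Let $U$ be the set of nodes of positive weight not yet served. Run Algorithm~\ref{alg:rec} with each admissible budget and keep the set $F$ of least value. Execute it from time $s_j$ as in Proposition~\ref{prop:window}(b), omitting repairs already made. A node of $U$ with $\kappa_F(v)=i\le k$ is served at index $f_j+i-1$. In the first window in which one crew can repair all lines within time $\tau_1$, do that instead, serve all of $U$ at index $f_j$, and stop. Return the best of the $k$ schedules.}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every fixed $\varepsilon'>0$ and every fixed number of crew types, there is a deterministic algorithm that, given a planar network with any numbers of sources and crews, computes a schedule of harm at most $(1+\varepsilon')H^*$. It runs in time $n^{O(\log^4n)}$ times a polynomial in the input length.
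\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:main}. The number of windows is logarithmic in the sum of the repair times, so the running time follows from Theorem~\ref{thm:levels}.

Fix an offset. A node served at index $h$ is energized by time $\theta_h$. Let $R_h$ be the weight served at indices greater than $h$. Let $R_h^*$ be the weight of the nodes with $E^*_v>a_h$ in a fixed optimal schedule. Define $H_{-1}=\theta_{f_0}w(N)$ and, for $j\ge0$,
\[
H_j=\sum_{h=f_j}^{f_{j+1}-1}(\theta_{h+1}-\theta_h)R_h,\qquad
H_j^*=\sum_{h=f_j}^{f_{j+1}-1}(\theta_{h+1}-\theta_h)R^*_h .
\]
The harm of our schedule is at most $\sum_{j\ge-1}H_j$.

In each window but the last, $H_j=\theta_{f_{j+1}}\val(F)$ and $w(U)=R_{f_j-1}$. By Proposition~\ref{prop:window}(a), some admissible budget allows a solution of value at most $H_j^*/\theta_{f_{j+1}}$, whichever nodes were served earlier. Theorem~\ref{thm:levels} and the choice of $\eta$ give
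\[
H_j\le H_j^*+\eta\,\theta_{f_{j+1}}R_{f_j-1}
=H_j^*+\varepsilon(\theta_{f_j}-\theta_{f_j-1})R_{f_j-1}\le H_j^*+\varepsilon H_{j-1}.
\]
From the last window on, $H_j=0$, so the bound holds there too. For a node of positive weight, let $h(v)\ge0$ be the least index with $E_v^*\le a_{h(v)}$. Summing over $j$,
\begin{equation}
(1-\varepsilon)\sum_{j\ge-1}H_j\le H_{-1}+\sum_{j\ge0}H_j^*=\sum_{v:\,w_v>0}w_v\,\theta_{h(v)} .
\label{eq:sum}
\end{equation}

Now fix $h$ and let the offset vary. The position $h-f_j+1$ of $h$ in its window takes each of the values $1,\dots,k$ once. The mean of $\theta_h$ is therefore
\[
(1+4\varepsilon)a_h\Big(1+\frac2k\sum_{i=1}^k(1+\varepsilon)^{-i}\Big)
\le(1+4\varepsilon)\Big(1+\frac2{k\varepsilon}\Big)a_h\le(1+4\varepsilon)(1+\varepsilon)a_h .
\]
Also $a_{h(v)}\le(1+\varepsilon)E_v^*$. Averaging eqn.~\eqref{eq:sum} over the offsets, the best one gives
\[
H\le\frac{(1+4\varepsilon)(1+\varepsilon)^2}{1-\varepsilon}\,H^*,
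\]
which is at most $(1+\varepsilon')H^*$ when $\varepsilon$ is small enough.
\end{proof}

\section{Conclusion}
\label{sec:concl}

On planar networks, the choice of restoration paths and the assignment of repairs to any number of crews can be optimized together, to any fixed accuracy, in quasi-polynomial time. This covers loops and switches between different sources, provided that the network including those switches is planar. It follows that the planar problem is not APX-hard unless every problem in $\mathcal{NP}$ can be solved in quasi-polynomial time.

The scheme is not a practical dispatch rule, and whether a PTAS exists for this problem remains open. In our method each round of the recursion loses weight, which forces us to enumerate separators of polylogarithmic size. Travel times, power flow limits and non-planar networks lie outside the results proved here.

\begin{thebibliography}{99}

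\bibitem{aw} A.~Adamaszek and A.~Wiese. Approximation schemes for maximum weight independent set of rectangles. In \emph{Proc.\ FOCS}, 2013.

\bibitem{al} S.~Alpern and T.~Lidbetter. Mining coal or finding terrorists: The expanding search paradigm. \emph{Operations Research}, 61(2), 2013.

\bibitem{ap} I.~Averbakh and J.~Pereira. The flowtime network construction problem. \emph{IIE Transactions}, 44(8), 2012.

\bibitem{blum} A.~Blum, S.~Chawla, D.~R. Karger, T.~Lane, A.~Meyerson, and M.~Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. \emph{SIAM Journal on Computing}, 37(2), 2007.

\bibitem{bkm} G.~Borradaile, P.~Klein, and C.~Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. \emph{ACM Transactions on Algorithms}, 5(3), 2009.

\bibitem{chq} B.~\c{C}avdar, Q.~He, and F.~Qiu. Repair crew routing for power distribution network restoration. arXiv:2204.04848, 2022.

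\bibitem{cns} M.~Charikar, J.~Naor, and B.~Schieber. Resource optimization in QoS multicast routing of real-time multimedia. \emph{IEEE/ACM Transactions on Networking}, 12(2), 2004.

\bibitem{ch} K.~Chen and S.~Har-Peled. The Euclidean orienteering problem revisited. \emph{SIAM Journal on Computing}, 38(1), 2008.

\bibitem{ca} V.~Cohen-Addad. Bypassing the surface embedding: Approximation schemes for network design in minor-free metrics. In \emph{Proc.\ STOC}, 2022.

\bibitem{csv} J.~R. Correa, M.~Skutella, and J.~Verschae. The power of preemption on unrelated machines and applications to scheduling orders. \emph{Mathematics of Operations Research}, 37(2):379--398, 2012.

\bibitem{ghks} S.~M. Griesbach, F.~Hommelsheim, M.~Klimm, and K.~Schewior. Improved approximation algorithms for the expanding search problem. In \emph{Proc.\ ESA}, 2023. arXiv:2301.03638.

\bibitem{hp} S.~Har-Peled. Quasi-polynomial time approximation scheme for sparse subsets of polygons. In \emph{Proc.\ SoCG}, 2014.

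\bibitem{hlm} B.~Hermans, R.~Leus, and J.~Matuschke. Exact and approximation algorithms for the expanding search problem. \emph{INFORMS Journal on Computing}, 34(1), 2022.

\bibitem{hs} D.~S. Hochbaum and D.~B. Shmoys. Using dual approximation algorithms for scheduling problems: Theoretical and practical results. \emph{Journal of the ACM}, 34(1), 1987.

\bibitem{le} H.~Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

\bibitem{lt} R.~J. Lipton and R.~E. Tarjan. A separator theorem for planar graphs. \emph{SIAM Journal on Applied Mathematics}, 36(2), 1979.

\bibitem{marathe} M.~V. Marathe, R.~Ravi, R.~Sundaram, S.~S. Ravi, D.~J. Rosenkrantz, and H.~B. Hunt~III. Bicriteria network design problems. \emph{Journal of Algorithms}, 28(1), 1998.

\bibitem{mp} D.~Marx and M.~Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In \emph{Proc.\ ESA}, 2015.

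\bibitem{nurre} S.~G. Nurre, B.~Cavdaroglu, J.~E. Mitchell, T.~C. Sharkey, and W.~A. Wallace. Restoring infrastructure systems: An integrated network design and scheduling (INDS) problem. \emph{European Journal of Operational Research}, 223(3):794--806, 2012.

\bibitem{plw} M.~Pilipczuk, E.~J. van Leeuwen, and A.~Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. arXiv:1807.07626, 2018.

\bibitem{rs} N.~Robertson and P.~D. Seymour. Graph minors. X. Obstructions to tree-decomposition. \emph{Journal of Combinatorial Theory, Series B}, 52(2), 1991.

\bibitem{sitters} R.~Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289.

\bibitem{sw} M.~Skutella and G.~J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. \emph{Mathematics of Operations Research}, 25(1):63--75, 2000.

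\bibitem{tan2} Y.~Tan, A.~K. Das, P.~Arabshahi, and D.~S. Kirschen. Post-disaster repair scheduling in partially automated electricity distribution networks. arXiv:1906.06461, 2019.

\bibitem{tan} Y.~Tan, F.~Qiu, A.~K. Das, D.~S. Kirschen, P.~Arabshahi, and J.~Wang. Scheduling post-disaster repairs in electricity distribution networks. arXiv:1702.08382, 2017.

\end{thebibliography}
\end{document}
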